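# Only Fictitious Uncertainty Sets Break the Curse of Multiagency under Imperfect Execution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust Markov games (RMGs) can be built from many kinds of uncertainty sets. Shi et al. (2024a) proposed *fictitious* sets, centered at the transition kernel averaged over the other agents' behavior, and proved that they break the curse of multiagency. Wang (2026) later broke the curse for the usual $(s,\mathbf a)$-rectangular sets too, which suggests that the choice of set has little statistical consequence. We show that this conclusion depends on perfect control of the agents.

Suppose that intended actions may pass through a noisy channel $W$, such as an arbitrarily slight tremble. Among all continuous constructions of uncertainty sets that ignore the labels of joint actions, robust coarse correlated equilibria (CCE) can be learned from subexponentially many samples **if and only if the construction is fictitious**. We also determine the size of the curse for every other construction. Each has a degree $d\in\{1,2,\dots,\infty\}$, and as the target error tends to zero, the exponential growth rate of the minimax sample complexity tends to an explicit quantity $E_d(W)$. This quantity is given by a Rényi entropy for trembling agents and by a Shannon entropy for uncontrolled agents. For rectangular total-variation sets, no subexponential algorithm improves by more than a constant factor, in the worst case, on ignoring robustness altogether.

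## 1 Introduction

Policies for multi-agent systems are usually trained in one environment and deployed in another. Robust multi-agent reinforcement learning (MARL) guards against the difference by letting each agent maximize its worst-case return over an uncertainty set of transition kernels.

With several agents, choosing a divergence and a radius does not determine this set. One can put a ball around the transition of every joint action and then average over the other agents' behavior, which gives the $(s,\mathbf a)$-*rectangular* set (Blanchet et al., 2023; Shi et al., 2024b). One can instead average first and put a single ball around the result, which gives the *fictitious* set of Shi et al. (2024a). Many other constructions are possible.

### 1.1 Open questions

**Choosing the uncertainty set.** Shi et al. (2024a) asked for sets that are both realistic and free of the *curse of multiagency*, the exponential growth of sample complexity with the number $n$ of agents. They supported fictitious sets with evidence from behavioral economics, proved a polynomial sample bound, and left the selection of uncertainty sets as a research direction. Polynomial bounds now also exist for contamination sets (Jiao and Li, 2024) and for rectangular total-variation (TV) sets (Wang, 2026). These results give no statistical reason to prefer one construction.

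**Learning with imperfect agents.** All these guarantees use a simulator that executes any requested joint action exactly. Wang's algorithm relies on this, since it repeats one joint action many times. But people make mistakes, actuators fail, and some participants do not take instructions. If each agent errs with a small constant probability, an exact repetition of a joint action is exponentially unlikely. This leads to the question:

> *Which uncertainty sets break the curse of multiagency when agents cannot be controlled perfectly, and how severe is the curse for the others?*

### 1.2 Contributions

We answer both parts for a class of *uncertainty rules* that includes all the constructions above, with any of the standard divergences.

- **Fictitious sets are necessary.** Under every noisy execution channel, fictitious rules have polynomial sample complexity and all other rules have exponential sample complexity (Theorem 4). The lower bound holds at constant accuracy and horizon two. It applies to a centralized adaptive learner that knows the rewards and observes the executed actions.
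- **The exact exponent.** For every rule and every channel, we prove upper and lower bounds whose exponents agree as the target error tends to zero (Theorems 2–4). For trembling or uncontrolled agents and horizon two, they agree at every accuracy outside a discrete set of thresholds.
- **Consequences for modeling.** The set of Shi et al. is the smallest curse-free set containing the rectangular one. We also classify the curse-free sets that are policy-independent or rectangular (Theorem 1). For rectangular TV sets of radius $\sigma$, subexponential learners incur an equilibrium gap of order $\min\{\sigma H^2,H\}$, which a non-robust learner already achieves (Theorem 5).

| Uncertainty rule | Exact execution | Trembles of rate $\gamma$ | Uncontrolled play with law $\mu$ |
|---|---|---|---|
| Fictitious, TV | $0$ (Shi et al., 2024a) | $0$ | $0$ |
| Rectangular, TV | $0$ (Wang, 2026) | $-\log(1-\gamma+\gamma/A)$ | $\mathrm{Ent}(\mu)$ |
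| Any rule of degree $d$ | $0$ | $-\log\lVert\nu_\gamma\rVert_d$ | $(1-1/d)\,\mathrm{Ent}(\mu)$ |

*Table 1. The limit of $n^{-1}\log(\text{sample complexity})$ for robust CCE as $n\to\infty$ and then $\varepsilon\to0$. Each agent has $A$ actions, and $\nu_\gamma=(1-\gamma+\gamma/A,\gamma/A,\dots,\gamma/A)$.*

**Notation.** We write $\Delta(\mathcal X)$ for the simplex over a finite set, $e_s$ for a vertex of $\Delta(\mathcal S)$, and $\delta_p$ for a point mass at $p$. Logarithms are natural, $0\log0=0$, and $\mathrm{Ent}$ is Shannon entropy. The symbol $\circ$ denotes the entrywise product. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with all other parameters fixed.

### 1.3 Related works

**The curse of multiagency.** In standard Markov games, CCE can be learned with polynomially many samples (Jin et al., 2021; Song et al., 2022; Li et al., 2022), while Nash equilibria cannot (Rubinstein, 2016). For TV-robust CCE, put $D=\min\{H,1/\sigma\}$.

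- Shi et al. (2024a) use $\widetilde O(SH^6D\sum_iA_i/\varepsilon^4)$ samples for fictitious sets. Gai and Shi (2026) extend that formulation to linear function approximation.
- Wang (2026) uses $\widetilde O(SH^5D^4\max_iA_i/\varepsilon^4)$ samples for rectangular sets.

Wang also observes that no statistic of a single successor state is unbiased for the rectangular backup. The simplest case of our lower bound rests on the same convexity. We know of no earlier exponential separation between the two formulations. For TV sets, the polynomial half of our dichotomy is essentially due to Shi et al.; the converse and the exponents are new.

**Moments and collisions.** Lower bounds from priors with matching moments, and their duality with polynomial approximation, are classical (Lepski et al., 1999; Cai and Low, 2011). Raskhodnikova et al. (2009) combine moment matching with the absence of high-order collisions. Related estimators appear in Acharya et al. (2017) and Tian et al. (2017). We borrow these ideas. The added difficulty is that our learner adaptively steers among exponentially many sampling distributions. The optimization defining $E_k$ is a form of the convex-corner entropy of Csiszár et al. (1990).

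**Decision theory and robust control.** Trembles are due to Selten (1975). Our degree-one condition is the reduction axiom for compound lotteries (see Segal, 1990). The post-processing sets in Theorem 1 are related to the factor-matrix sets of Goyal and Grand-Clément (2023).

## 2 Preliminaries

### 2.1 Markov games with imperfect execution

There are $n\ge2$ agents, a state space $\mathcal S$ of size $S\ge2$, and a horizon $H\ge2$. Each agent has the action set $\mathcal A=\{1,\dots,A\}$, with $A\ge2$.

An *execution channel* is a stochastic matrix on $\mathcal A$. At each step, agent $j$ chooses an intended action $z_j$ and executes $a_j\sim W_j(\cdot|z_j)$, independently across agents and steps. We write $W(\mathbf a|\mathbf z)=\prod_jW_j(a_j|z_j)$. The rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and the nominal transition rows $P^0_{h,s,\mathbf a}\in\Delta(\mathcal S)$ depend on the executed actions.

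We fix a channel $W$ and allow each $W_j$ to be either $W$ or the identity. In the second case, agent $j$ is *reliable*. We call $W$ **noisy** if some action can be executed but never with certainty, that is, if $0<\max_zW(a|z)<1$ for some $a$. Two examples recur.

- *Trembling agents:* $W_\gamma(a|z)=(1-\gamma)\mathbf 1\{a=z\}+\gamma/A$. Every row is a permutation of $\nu_\gamma$, and the channel is noisy for every $\gamma\in(0,1]$.
- *Uncontrolled agents:* $W(\cdot|z)=\mu$ for all $z$. With one reliable agent, this is the problem of learning a robust best response to fixed opponents.

### 2.2 Distributionally robust Markov games

Suppose that at $(h,s)$, agent $i$ intends $b$ and the others draw their intentions from a product distribution $\pi_{-i}$. The row $P^0_{h,s,\mathbf a}$ is then random. Denote its law by $G^{\pi_{-i}}_{h,s,b}$.

Let $\mathcal P$ be the space of probability measures on $\Delta(\mathcal S)$, with the weak topology. Write $\overline G=\int p\,dG(p)$ for the mean of $G\in\mathcal P$.

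**Definition 1.** An *uncertainty rule* assigns to each $G\in\mathcal P$ a nonempty compact convex set $\mathcal U(G)\subseteq\Delta(\mathcal S)$ of possible next-state distributions, such that the robust backup
$$F(G,V)=\min_{q\in\mathcal U(G)}qV$$
is continuous in $G$ for every $V\in\mathbb R^S$.

Thus a rule may use the nominal rows and their probabilities in any continuous way, but it may not use the names of the joint actions that produce them.

A *ball map* assigns to each row $p$ a nonempty compact convex set $B(p)\subseteq\Delta(\mathcal S)$ such that $f(p,V)=\min_{q\in B(p)}qV$ is continuous in $p$. The TV, KL, $\chi^2$ and Wasserstein balls are ball maps (Appendix A.1). Examples of rules include the following.

- The **fictitious rule** of $B$ is $\mathcal U(G)=B(\overline G)$.
- The **rectangular rule** of $B$ perturbs each row separately, so that $F(G,V)=\int f(p,V)\,dG(p)$.
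- Uncertainty about the agents' behavior gives rules such as $\mathcal U(G)=\{\overline{G'}:G'\in\mathcal P,\ G'\le(1+\sigma)G\}$.

**Robust values and equilibria.** A joint policy $\xi$ specifies, for every $(h,s)$, a distribution $\xi_h(s)$ over product distributions $\pi$ of intended actions. Define
$$Q_{i,h}(s,b;\pi_{-i},V)=\mathbb E[r_{i,h}(s,\mathbf a)\mid z_i=b,\ \mathbf z_{-i}\sim\pi_{-i}]+F\big(G^{\pi_{-i}}_{h,s,b},V\big).$$
Starting from zero at step $H+1$, the values of following $\xi$ and of deviating optimally are
$$\begin{aligned}
V^\xi_{i,h}(s)&=\mathbb E_{\pi\sim\xi_h(s)}\,\mathbb E_{b\sim\pi_i}\,Q_{i,h}(s,b;\pi_{-i},V^\xi_{i,h+1}),\\
V^{\star,\xi}_{i,h}(s)&=\max_b\ \mathbb E_{\pi\sim\xi_h(s)}\,Q_{i,h}(s,b;\pi_{-i},V^{\star,\xi}_{i,h+1}).
\end{aligned}\tag{1}$$
The policy $\xi$ is an *$\varepsilon$-robust CCE* if $V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)\le\varepsilon$ for all $i$ and $s$.

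With reliable agents and a fictitious rule, this is the criterion analyzed by Shi et al. (2024a, Appendix C), in which the deviation does not see the draw of $\pi$. With a rectangular rule, it is the usual robust CCE of Shi et al. (2024b) and Wang (2026).

One might also center a ball at the noise-averaged row of each *intended* joint action. By (1), this is the fictitious rule with $\xi$ supported on pure intentions.

## 3 The Degree of an Uncertainty Rule

### 3.1 Definition

The tensor $M_k(G)=\int p^{\otimes k}\,dG(p)$ is the joint law of $k$ successors drawn from the same random row. It describes what can be learned by executing each joint action $k$ times. For $k\ge1$ and $\tau\ge0$, set
$$\omega_k(\tau)=\sup\big\{F(G,V)-F(G',V):\ \|M_k(G)-M_k(G')\|_1\le\tau,\ V\in[0,1]^S\big\},$$
and write $\omega_k=\omega_k(0)$.

**Definition 2.** The *degree* of $\mathcal U$ is the least $k\ge1$ with $\omega_k=0$. It is $\infty$ if there is no such $k$.

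**Lemma 1.** *The supremum above is attained. Moreover, $\omega_k(\tau)\downarrow\omega_k$ as $\tau\downarrow0$, and $\omega_k\downarrow0$ as $k\to\infty$.*

### 3.2 Properties of the degree

Call a rule *policy-independent* if it comes from a fixed set of environments. Formally, for each finite family of rows $(p_a)$ there must be a set $\mathcal Q$ of families of rows $(q_a)$ such that
$$\mathcal U\Big(\sum_a\mu(a)\delta_{p_a}\Big)=\Big\{\sum_a\mu(a)q_a:\ (q_a)\in\mathcal Q\Big\}\quad\text{for every distribution }\mu.$$
Rectangular rules have this property.

**Theorem 1 (Structure of uncertainty rules).**

1. *A rule has degree one if and only if it is fictitious.*
2. *If $B$ has a convex graph, its fictitious rule is the smallest degree-one rule containing its rectangular rule.*
3. *A degree-one rule is policy-independent if and only if it is a post-processing rule, meaning that $\mathcal U(G)=\{\overline G\,\Gamma:\Gamma\in\mathcal C\}$ for some set $\mathcal C$ of $S\times S$ stochastic matrices.*
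4. *For the rectangular rule of $B$,*
$$\omega_k=2\max_{V\in[0,1]^S}\ \min_{\deg g\le k}\ \|f(\cdot,V)-g\|_\infty,\tag{2}$$
*where $g$ ranges over polynomials on $\Delta(\mathcal S)$. The degree is one if and only if $B(p)=\sum_sp(s)B(e_s)$ for all $p$. It is infinite if some $e_s$ belongs to $B(p)$ for all $p$ near $e_s$ but not for all $p$.*
5. *For the rectangular TV rule of radius $\sigma\in(0,1)$, we have $\omega_1=\sigma(1-\sigma)$, and $\omega_k=\Theta(1/k)$ as $k\to\infty$.*

By part 4, contamination sets $B(p)=(1-\sigma)p+\sigma\Delta(\mathcal S)$ have degree one. Rectangular TV, KL, $\chi^2$ and finite-order Wasserstein balls have infinite degree whenever the radius is positive and smaller than the diameter of the simplex. Every finite degree also occurs: take $f(p,V)$ to be the expected minimum of $V$ over $k$ independent draws from $p$.

## 4 Sample Complexity: Algorithm and Theory

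### 4.1 Problem setting and goal

**Data collection.** The learner knows $\mathcal U$ and the channels. A query $(h,s,\mathbf z)$ returns the executed action $\mathbf a\sim W(\cdot|\mathbf z)$, the rewards at $\mathbf a$, and a successor $s'\sim P^0_{h,s,\mathbf a}$. Queries may be adaptive, and computation is unrestricted. When all agents are reliable, this is the standard generative model.

**Goal.** Fix $\mathcal U,W,S,A$ and $H$. Let $N^\star(n,\varepsilon)$ be the least positive integer $N$ for which some algorithm, using at most $N$ queries, returns an $\varepsilon$-robust CCE with probability at least $1-1/(2A)$ in every $n$-agent game.

### 4.2 Algorithm design

**The channel exponent.** For $k\in\{1,2,\dots,\infty\}$, call $u\in[0,\infty)^A$ *$k$-feasible* if
$$\|u\circ W(\cdot|x)\|_k\le1\quad\text{for every }x\in\mathcal A.$$
Define
$$E_k(W)=\max_{z\in\mathcal A}\ \sup_{u\ k\text{-feasible}}\ \sum_aW(a|z)\log u(a).\tag{3}$$

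**Lemma 2.**

1. *We have $0=E_1\le E_2\le\cdots$, and $E_k\to E_\infty$. If $W$ is noisy, then $E_2>0$. Otherwise every $E_k$ is zero.*
2. *For finite $k$ and each $z$, there are $\lambda_z\in\Delta(\mathcal A)$ and a $k$-feasible $u_z$ such that*
$$\sum_x\lambda_z(x)\big(u_z(a)W(a|x)\big)^k=W(a|z)\quad\text{for all }a.\tag{4}$$
*The vector $u_z$ can be chosen constant if $k=1$, if $W$ is not noisy, or if $W=W_\gamma$.*
3. *For trembling agents, $E_k=-\log\|\nu_\gamma\|_k$. For uncontrolled agents, $E_k=(1-1/k)\,\mathrm{Ent}(\mu)$.*

Fix these pairs $(\lambda_z,u_z)$, with $u_z$ constant in the three listed cases. For a reliable agent, use $\lambda_z=\delta_z$ and $u_z\equiv1$. Put
$$u_{\mathbf z}(\mathbf a)=\prod_ju_{z_j}(a_j),\qquad v=\max_z\mathrm{Var}_{a\sim W(\cdot|z)}\big(\log u_z(a)\big).$$

**Estimating moments from collisions.** To estimate $M_k$, we need executed actions that occur $k$ times. Repeating the target intention $\mathbf z$ produces its first collisions at unusually likely outcomes, which do not represent $W(\cdot|\mathbf z)$. We therefore draw an auxiliary intention $\mathbf x$ and repeat that instead. Identity (4) ensures that the weighted collisions have the correct distribution.

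> **Algorithm 1: Collision sampling** at $(h,s)$, for agent $i$, action $b$ and policy $\pi_{-i}$.
>
> 1. Set $z_i=b$ and draw $\mathbf z_{-i}\sim\pi_{-i}$. Query $\mathbf z$ once and record agent $i$'s reward.
> 2. Draw $x_j\sim\lambda_{z_j}$ independently for all $j$.
> 3. Query $\mathbf x$ in $k$ independent batches of size $m$. Let $\widehat p_c(\mathbf a,s')$ be the empirical frequency of $(\mathbf a,s')$ in batch $c$.
> 4. Return the recorded reward and the tensor
> $$Y=\sum_{\mathbf a:\ u_{\mathbf z}(\mathbf a)\le m/k}u_{\mathbf z}(\mathbf a)^k\ \widehat p_1(\mathbf a,\cdot)\otimes\cdots\otimes\widehat p_k(\mathbf a,\cdot).$$

**Overall pipeline.** We insert this estimator into backward induction with exponential weights, following the outer structure of Li et al. (2022) and Shi et al. (2024a). Let
$$c_H=(H-1)(H/2-1/A),\qquad \kappa_h=2\tau+(H-h)\,\omega_k(2\tau).$$
If $\varepsilon>c_H\omega_k$, Lemma 1 lets us choose $\tau\in(0,1/2]$ such that
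$$(1-1/A)\kappa_1+\sum_{h=2}^H\kappa_h+H\tau\le\varepsilon.\tag{5}$$
For a failure probability $\delta$, set
$$K=\Big\lceil\frac{2H^2\log A}{\tau^2}\Big\rceil,\quad J=HSKnA,\quad L=\Big\lceil\frac{17S^kJ}{\delta\tau^2}\Big\rceil,\quad m=\Big\lceil k\,e^{nE_k+\sqrt{2nv/\tau}}\Big\rceil.$$

> **Algorithm 2: Collision-Hedge.** Set $\widehat V_{i,H+1}=0$. For $h=H,\dots,1$ and each $s$, start from uniform policies $\pi_i^1$. For $t=1,\dots,K$:
>
> 1. For each $(i,b)$, average $L$ runs of Algorithm 1 with $\pi^t_{-i}$ to obtain $(\widehat r,\widehat M)$. Interpreting an empty minimum as zero, set
> $$\underline q_i^t(b)=(\widehat r-\tau)_++\min\big\{F(G,\widehat V_{i,h+1}):\ \|M_k(G)-\widehat M\|_1\le\tau\big\}.$$
> 2. Set $g_i^t=\underline q_i^t-\mathbf 1\{h=1\}\,\kappa_1\pi_i^t$, and update
> $$\pi_i^{t+1}(b)\propto\pi_i^t(b)\exp\big(H^{-1}\sqrt{2\log A/K}\ g_i^t(b)\big).$$
>
> After round $K$, let $\xi_h(s)$ be uniform on $\pi^1,\dots,\pi^K$, and set $\widehat V_{i,h}(s)=K^{-1}\sum_t\langle\pi_i^t,\underline q_i^t\rangle$. Output $\xi$.

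The extra term at $h=1$ makes an agent randomize among actions that the moments cannot rank. It yields the sharp constant $1-1/A$ below.

### 4.3 Theoretical guarantees

**Theorem 2 (Upper bound).** *Let $k$ be finite, $\varepsilon>c_H\omega_k$, and $\delta\in(0,1)$. With probability at least $1-\delta$, Collision-Hedge returns an $\varepsilon$-robust CCE. It uses at most*
$$C\delta^{-1}n^2\exp\big(nE_k(W)+C\sqrt{nv}\big)$$
*queries, where $C$ depends only on $\mathcal U,S,A,H,k$ and $\varepsilon$. Here $v=0$ if $k=1$, if $W$ is not noisy, or if $W=W_\gamma$.*

**Theorem 3 (Lower bound).** *Let $k\ge2$ be finite and $\omega_{k-1}>0$. The following bounds hold even if the rewards are known.*

1. *If $W=W_\gamma$ and $\varepsilon<(1-1/A)\omega_{k-1}$, then $N^\star(n,\varepsilon)\ge c\,\|\nu_\gamma\|_k^{-n}/n$, where $c>0$ does not depend on $n$ or $\gamma$.*
2. *For uncontrolled agents and the same range of $\varepsilon$, we have $\liminf_n n^{-1}\log N^\star(n,\varepsilon)\ge E_k(W)$.*
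3. *For every $W$, we have $\lim_{\varepsilon\downarrow0}\liminf_n n^{-1}\log N^\star(n,\varepsilon)\ge E_k(W)$.*

Together these give the main result.

**Theorem 4 (The exact curse of multiagency).** *For every uncertainty rule of degree $d$, every channel $W$, and every $H\ge2$,*
$$\lim_{\varepsilon\downarrow0}\liminf_{n\to\infty}\frac{\log N^\star(n,\varepsilon)}n=\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac{\log N^\star(n,\varepsilon)}n=E_d(W).\tag{6}$$
*If $W$ is noisy, the following are equivalent:*

- *$N^\star(n,\varepsilon)=O(n^2)$ for every $\varepsilon>0$;*
- *$N^\star(n,\varepsilon)=e^{o(n)}$ for every $\varepsilon>0$;*
- *the rule is fictitious.*

*Finally, suppose that $H=2$, $k\ge2$, and $\omega_k<A\varepsilon/(A-1)<\omega_{k-1}$. Then $n^{-1}\log N^\star(n,\varepsilon)\to E_k(W)$ for trembling or uncontrolled agents. For trembling agents,*
$$c\,n^{-1}\|\nu_\gamma\|_k^{-n}\le N^\star(n,\varepsilon)\le Cn^2\|\nu_\gamma\|_k^{-n}.$$

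For the most widely studied set, the conclusions are as follows.

**Theorem 5 (Rectangular TV sets).** *Consider the rectangular TV rule of radius $\sigma\in(0,1)$, and let $W=W_\gamma$ with $\gamma>0$.*

1. *The exponent in (6) is $-\log(1-\gamma+\gamma/A)$.*
2. *For $H=2$, the sample complexity is $O(n^2)$ if $\varepsilon>(1-1/A)\sigma(1-\sigma)$, and it is $e^{\Omega(n)}$ if $\varepsilon<(1-1/A)\sigma(1-\sigma)$.*
3. *For $S=2$, $\sigma\le1/2$ and any $H\ge2$, the sample complexity is $\Omega(\|\nu_\gamma\|_2^{-n}/n)$ whenever $\varepsilon<\min\{\sigma H^2,H\}/128$.*

**Comparison with ignoring robustness.** For $V\in[0,H-h]^S$, a TV backup lies between $pV-\sigma(H-h)$ and $pV$. By (1), a nominal $\varepsilon'$-CCE therefore has robust gap at most $\varepsilon'+\min\{\sigma H^2,H\}$. Such a policy can be learned with polynomially many samples. Theorem 5(3) shows that improving on this guarantee by more than a constant factor takes exponentially many.

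**How much noise is needed.** The constants for trembling agents do not depend on $\gamma$, and $\|\nu_\gamma\|_\infty\le\|\nu_\gamma\|_k\le\|\nu_\gamma\|_\infty^{1/2}$ for $k\ge2$. Consider a non-fictitious rule, a fixed $\varepsilon<(1-1/A)\omega_1$, and a rate $\gamma$ that varies with $n$. The sample complexity is then polynomial exactly when $\gamma=O((\log n)/n)$.

**Comparison with prior works.** For exact execution, Theorem 2 gives polynomial dependence on $n$ for *every* rule, although its dependence on the other parameters is worse than in the specialized bounds of Section 1.3. This explains why the exact generative model does not single out any construction. Every noisy channel does, and by Theorem 1(2) the least conservative curse-free enlargement of the rectangular set is precisely that of Shi et al. (2024a).

**Technical insights.** The feasibility constraint in (3) drives both bounds. In the upper bound, it keeps the second moment of $Y$ below an absolute constant. In the lower bound, it gives a set of executed actions on which every query distribution has small $k$-norm. A learner can aim at outcomes it has already seen, so the ordinary birthday bound does not apply. Lemma 4 shows that this adaptivity gains at most a factor of order $n$.

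## 5 Conclusion

Once execution is noisy, fictitious sets are the only rules in our class that break the curse of multiagency. For every other rule, its degree and the channel determine the exponent.

Several questions remain. Definition 1 excludes sets that use agent labels, such as sets that are rectangular over a few designated neighbors. Our lower bounds use unstructured kernels, and suitable structure may remove the curse. The exponent at a fixed accuracy is also open for general channels and longer horizons.

## Appendix A. Preliminaries

### A.1 Standard facts

The backup $F(G,\cdot)$ is monotone and positively homogeneous, and it commutes with adding constants. It is therefore $1$-Lipschitz in the sup norm, so $F$ is jointly continuous. By separation, $F(G,\cdot)$ determines $\mathcal U(G)$, and a smaller backup corresponds to a larger set.

We use three published facts.

- **(F1)** A finite, lower semicontinuous convex function on a polytope is continuous (Rockafellar, 1970, Theorem 10.2). Hence every nonempty-valued $B$ with a closed convex graph is a ball map. This covers the divergences listed in Section 2.2.
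- **(F2)** The best uniform approximation of $|y|$ on $[-1,1]$ by polynomials of degree $k$ has error $\Theta(1/k)$ (Bernstein; see DeVore and Lorentz, 1993).
- **(F3)** For any $K$ gain vectors in $[-H,H]^A$, exponential weights with rate $H^{-1}\sqrt{2\log A/K}$ has average regret at most $H\sqrt{2\log A/K}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2).

### A.2 Proof of Lemma 1

The space $\mathcal P^2\times[0,1]^S$ is compact, and $F$ and $M_k$ are continuous. So the supremum is attained. Monotonicity in $\tau$ is clear. Monotonicity of $\omega_k$ in $k$ holds because $M_k$ is a marginal of $M_{k+1}$.

As $\tau\downarrow0$, every limit point of maximizers has $M_k(G)=M_k(G')$. This proves $\omega_k(\tau)\to\omega_k$.

As $k\to\infty$, every limit point of maximizers for $\omega_k$ has all moments equal. Then $G=G'$ by the Stone–Weierstrass theorem, so $\omega_k\to0$. ∎

### A.3 Proof of Lemma 2

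**Part 1.** The vector $u\equiv1$ is always feasible, so $E_k\ge0$. Jensen's inequality gives $E_1\le0$. The norms decrease in $k$, and $\|\cdot\|_k\le A^{1/k}\|\cdot\|_\infty$. Hence $E_k$ is nondecreasing, and
$$E_\infty-\frac{\log A}k\le E_k\le E_\infty=\max_z\sum_aW(a|z)\log\frac1{\max_xW(a|x)}.$$
If $W$ is not noisy, the right side is zero.

If $W$ is noisy, choose $a$ with $0<\max_xW(a|x)<1$. Every row giving positive mass to $a$ has $2$-norm strictly below one. So $u\equiv1$ remains $2$-feasible after a small increase of $u(a)$, and $E_2>0$.

**Part 2.** Put $c_\lambda(a)=\sum_x\lambda(x)W(a|x)^k$. Let $\lambda_z$ maximize $\sum_aW(a|z)\log c_\lambda(a)$ over $\Delta(\mathcal A)$. The objective is upper semicontinuous and finite at $\delta_z$. Thus a maximizer exists, and $c_{\lambda_z}>0$ on the support of $W(\cdot|z)$.

The derivative towards $\delta_x$ is nonpositive, which gives
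$$\sum_{a:\,W(a|z)>0}\frac{W(a|z)}{c_{\lambda_z}(a)}\,W(a|x)^k\le1.$$
Set $u_z(a)=(W(a|z)/c_{\lambda_z}(a))^{1/k}$ on this support and $u_z(a)=0$ elsewhere. This vector is feasible and satisfies (4).

The constant choices are as follows.

- For $k=1$, take $\lambda_z=\delta_z$ and $u_z\equiv1$.
- If $W$ is not noisy, choose for each executable $a$ an intention $x(a)$ that executes it surely. Take $\lambda_z=\sum_aW(a|z)\delta_{x(a)}$ and $u_z\equiv1$.
- For $W_\gamma$, take $u_z\equiv1/\|\nu_\gamma\|_k$. The matrix with entries $(u_z(a)W_\gamma(a|x))^k$ is $W_{\gamma'}$ for some $\gamma'\le\gamma$. Take $\lambda_z=W_{\gamma''}(\cdot|z)$, where $\gamma''\in[0,1]$ satisfies $(1-\gamma'')(1-\gamma')=1-\gamma$.

**Part 3.** Any pair as in part 2 is optimal in (3) for its $z$. Indeed, for feasible $u$, Jensen's inequality and (4) give
$$\sum_aW(a|z)\log\frac{u(a)^k}{u_z(a)^k}\le\log\sum_x\lambda_z(x)\sum_a\big(u(a)W(a|x)\big)^k\le0,$$
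where the sums over $a$ run over the support of $W(\cdot|z)$. This yields the formula for trembling agents. For uncontrolled agents, take $u_z(a)=\mu(a)^{1/k-1}$ on the support of $\mu$ and any $\lambda_z$. The case $k=\infty$ follows by taking limits. ∎

## Appendix B. Proof of Theorem 1

**Part 1.** Since $M_1(G)=\overline G$, fictitious rules have $\omega_1=0$. Conversely, $\omega_1=0$ gives $F(G,V)=F(\delta_{\overline G},V)$ for $V\in[0,1]^S$. Scaling and shifting extend this to all $V$. Hence $\mathcal U(G)=B(\overline G)$, where $B(p)=\mathcal U(\delta_p)$.

**Part 2.** A convex graph makes $f(\cdot,V)$ convex, so $f(\overline G,V)\le\int f(p,V)\,dG(p)$. Thus the fictitious rule contains the rectangular rule. Any degree-one rule $\mathcal U'$ containing the rectangular rule satisfies $\mathcal U'(G)=\mathcal U'(\delta_{\overline G})\supseteq B(\overline G)$.

**Part 3.** Apply policy independence to the family $(e_s)_{s\in\mathcal S}$. The resulting set $\mathcal Q$ is a set $\mathcal C$ of stochastic matrices. Degree one then gives
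$$\mathcal U(G)=\mathcal U\Big(\sum_s\overline G(s)\delta_{e_s}\Big)=\{\overline G\,\Gamma:\Gamma\in\mathcal C\}.$$
For the converse, take $\mathcal Q=\{(p_a\Gamma)_a:\Gamma\in\mathcal C\}$.

**Part 4.** We have $M_k(G)=M_k(G')$ exactly when $G-G'$ annihilates all polynomials of degree at most $k$. By the Hahn–Banach and Riesz theorems, the distance from $f(\cdot,V)$ to these polynomials is the largest value of $\int f(\cdot,V)\,d\chi$ over annihilating signed measures $\chi$ of norm at most one. A nonzero such $\chi$ has total mass zero, so it equals $c(G-G')$ with $0<c\le1/2$ and $M_k(G)=M_k(G')$. Conversely, $(G-G')/2$ is admissible for every such pair. This proves (2).

The degree is therefore one exactly when every $f(\cdot,V)$ is affine. Equivalently, $f(p,V)=\sum_sp(s)f(e_s,V)$, which is the stated identity of sets.

Under the last condition in part 4, take $V=\mathbf 1-e_s$. Then $f(p,V)=0$ exactly when $e_s\in B(p)$. So $f(\cdot,V)$ vanishes on a nonempty relatively open set but not everywhere, and it cannot be a polynomial.

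**Part 5.** Let $\psi(y)=(y-\sigma)_+$. Every $q$ in the TV ball satisfies $q(V>t)\ge\psi(p(V>t))$. Moving mass from the highest values of $V$ to a minimizer attains these bounds for all $t\ge\min V$ at once. Hence
$$f(p,V)=\min V+\int_{\min V}^{\max V}\psi\big(p(V>t)\big)\,dt.$$
Substituting a polynomial for $\psi$ shows, by (2), that $\omega_k$ is at most twice the degree-$k$ approximation error of $\psi$ on $[0,1]$. Taking $V=e_s$ gives equality.

For $k=1$, this error is half the largest distance between $\psi$ and its chord, so $\omega_1=\sigma(1-\sigma)$. For general $k$, note that $\psi(y)-|y-\sigma|/2$ is affine. The interval $[0,1]$ contains, and is contained in, nondegenerate intervals centered at $\sigma$. Now apply (F2). ∎

## Appendix C. Proof of Theorem 2

### C.1 Proof pipeline

The following lemma is proved in Appendix C.2.

**Lemma 3.** *Let $G=G^{\pi_{-i}}_{h,s,b}$. The output of Algorithm 1 satisfies $\|\mathbb EY-M_k(G)\|_1\le\tau/2$ and $\mathbb E\|Y\|_1^2\le4$.*

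**Step 1: accuracy of the estimates.** Condition on the history before one of the $J$ estimates. The $L$ runs are independent, and $Y$ has $S^k$ entries. Therefore
$$\mathbb E\|\widehat M-\mathbb EY\|_1^2\le S^k\,\mathbb E\|Y\|_2^2/L\le4S^k/L.$$
Thus $\|\widehat M-M_k(G)\|_1>\tau$ with probability at most $16S^k/(L\tau^2)$. The reward estimate errs by more than $\tau$ with probability at most $1/(L\tau^2)$. By a union bound, all estimates are accurate with probability at least $1-\delta$. We work on this event.

By induction, $\widehat V_{i,h+1}\in[0,H-h]^S$. Write $q_i^t(b)=Q_{i,h}(s,b;\pi^t_{-i},\widehat V_{i,h+1})$. The true $G$ is feasible in the minimum defining $\underline q_i^t(b)$, and every feasible measure has moments within $2\tau$ of $M_k(G)$. Hence
$$0\le q_i^t(b)-\underline q_i^t(b)\le\kappa_h.\tag{7}$$
Since $\kappa_1\le H$, all gains lie in $[-H,H]$. By (F3),
$$\frac1K\sum_t\big(g_i^t(b)-\langle\pi_i^t,g_i^t\rangle\big)\le\tau\quad\text{for every }b.\tag{8}$$

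**Step 2: the steps $h\ge2$.** Let $D_h=\sum_{h'=h}^H(\kappa_{h'}+\tau)$. We claim that
$$\widehat V_{i,h}\le V^\xi_{i,h},\qquad V^{\star,\xi}_{i,h}\le\widehat V_{i,h}+D_h\qquad(2\le h\le H+1).\tag{9}$$
Both inequalities hold at $H+1$. The first passes from $h+1$ to $h$ by (7) and the monotonicity of $F$. For the second, $g_i^t=\underline q_i^t$, so (7) and (8) give
$$V^{\star,\xi}_{i,h}(s)\le\max_b\frac1K\sum_tq_i^t(b)+D_{h+1}\le\widehat V_{i,h}(s)+\tau+\kappa_h+D_{h+1}.$$

**Step 3: the first step.** Suppress $i$ and $t$. By (7),
$$\begin{aligned}
q(b)-\langle\pi,q\rangle&\le\underline q(b)-\langle\pi,\underline q\rangle+\kappa_1(1-\pi(b))\\
&=g(b)-\langle\pi,g\rangle+\kappa_1(1-\|\pi\|_2^2).
\end{aligned}$$
Since $\|\pi\|_2^2\ge1/A$, averaging over $t$ and using (8), (9) and (5) gives
$$V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)\le D_2+\tau+(1-1/A)\kappa_1\le\varepsilon.$$

The algorithm makes $JL(km+1)$ queries. Since $\tau$ and $K$ do not depend on $n$, $W$ or $\delta$, this is the claimed bound. The cases with $v=0$ follow from Lemma 2(2). ∎

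### C.2 Proof of Lemma 3

Write $P_{\mathbf a}=P^0_{h,s,\mathbf a}$ and $\mathcal I=\{\mathbf a:u_{\mathbf z}(\mathbf a)\le m/k\}$. The batches are independent given $(\mathbf z,\mathbf x)$, so
$$\mathbb E[Y\mid\mathbf z,\mathbf x]=\sum_{\mathbf a\in\mathcal I}w(\mathbf a)P_{\mathbf a}^{\otimes k},\qquad w(\mathbf a):=\big(u_{\mathbf z}(\mathbf a)W(\mathbf a|\mathbf x)\big)^k.$$

**Bias.** Applying (4) in each coordinate gives $\mathbb E[w(\mathbf a)\mid\mathbf z]=W(\mathbf a|\mathbf z)$. The $\ell_1$ bias is therefore the probability that $\mathbf a\sim W(\cdot|\mathbf z)$ falls outside $\mathcal I$.

Given $\mathbf z$, the variable $\log u_{\mathbf z}(\mathbf a)$ has mean at most $nE_k$, by feasibility, and variance at most $nv$. By Chebyshev's inequality and the choice of $m$, the probability is at most $\tau/2$. It is zero if $v=0$.

**Second moment.** Condition on $(\mathbf z,\mathbf x)$. Feasibility gives $\sum_{\mathbf a}w(\mathbf a)\le1$. The marginal frequencies in one batch satisfy
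$$\mathbb E[\widehat p_c(\mathbf a)\widehat p_c(\mathbf a')]\le W(\mathbf a|\mathbf x)W(\mathbf a'|\mathbf x)+\mathbf 1\{\mathbf a=\mathbf a'\}\,W(\mathbf a|\mathbf x)/m.$$
Expand the square of $\|Y\|_1=\sum_{\mathbf a\in\mathcal I}u_{\mathbf z}(\mathbf a)^k\prod_c\widehat p_c(\mathbf a)$. In expectation, the off-diagonal terms contribute at most $(\sum_{\mathbf a}w(\mathbf a))^2\le1$. The diagonal terms contribute at most
$$\sum_{\mathbf a\in\mathcal I}w(\mathbf a)\Big(w(\mathbf a)^{1/k}+\frac{u_{\mathbf z}(\mathbf a)}m\Big)^k\le(1+1/k)^k<3.\qquad\blacksquare$$

## Appendix D. Proof of Theorem 3

### D.1 Proof pipeline

We need a birthday bound for adaptive sampling, which is proved in Appendix D.2.

**Lemma 4.** *Let $\{W(\cdot|z)\}_{z\in\mathcal Z}$ be a finite family of distributions on a finite set, with $|\mathcal Z|\ge2$. Suppose that a subset $\mathcal T$ satisfies*
$$\sum_{y\in\mathcal T}W(y|z)^k\le R^{-k}\quad\text{for every }z.\tag{10}$$
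*A learner draws at most $N\le R/4$ samples, choosing $z$ adaptively each time. The probability that some element of $\mathcal T$ appears at least $k$ times is at most $2N\log|\mathcal Z|/R$.*

**Step 1: the hard instances.** By Lemma 1, there are $G^+,G^-\in\mathcal P$ and $V\in[0,1]^S$ with
$$M_{k-1}(G^+)=M_{k-1}(G^-),\qquad F(G^+,V)-F(G^-,V)=\omega:=\omega_{k-1}.$$
Agent $n$ is reliable, and the others have channel $W$. Write an executed joint action as $(\mathbf y,b)$, with $\mathbf y\in\mathcal A^{n-1}$. Let $\mathcal T\subseteq\mathcal A^{n-1}$ and $R$ satisfy (10) with $\mathcal Z=\mathcal A^{n-1}$. We choose them in Step 5.

Agent $n$ receives reward $V(s)$ at step 2 and zero at all other steps. Its continuation value at step 2 is thus $V$ under every policy. The other agents receive known rewards at step 1, also chosen in Step 5, and zero afterwards.

Fix a state $s_1$. For $\theta\in\{0,1,\dots,A\}$, draw the rows $P_{\mathbf y,b}$ at $(1,s_1)$ independently, with
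$$P_{\mathbf y,b}\sim\begin{cases}G^+&\text{if }b=\theta\text{ and }\mathbf y\in\mathcal T,\\G^-&\text{otherwise.}\end{cases}$$
All other rows are fixed and known. Let $\mathbb P_\theta$ be the joint law of this random game and the learner's run.

**Step 2: the instances are hard to distinguish.** Fix the learner's random seed. The probability of a transcript depends on $\theta$ only through the factors
$$\mathbb E\prod_{t:\ (\mathbf y_t,b_t)=(\mathbf y,b)}P_{\mathbf y,b}(s'_t),\qquad\mathbf y\in\mathcal T,$$
where $t$ ranges over the queries at $(1,s_1)$. If no $\mathbf y\in\mathcal T$ appears $k$ times, these are moments of order at most $k-1$, so they do not depend on $\theta$.

Suppose that
$$N\le\frac R{16An\log A}.\tag{11}$$
By Lemma 4, every event $\mathcal E$ determined by the learner's run then satisfies
$$\mathbb P_\theta(\mathcal E)\ge\mathbb P_0(\mathcal E)-1/(8A).\tag{12}$$

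**Step 3: the robust values concentrate uniformly.** Fix $\theta\ge1$. Put $G_b=G^+$ for $b=\theta$ and $G_b=G^-$ otherwise. Given $\eta>0$, use Lemma 1 to choose $\ell$ and $\tau>0$ with $\omega_\ell(\tau)\le\eta$.

By (10), $W(\mathbf y|\mathbf z)\le1/R$ on $\mathcal T$, so $\sum_{\mathbf y\in\mathcal T}W(\mathbf y|\mathbf z)^2\le1/R$. Apply Hoeffding's inequality to each tensor entry. Except with probability $2A^nS^\ell\exp(-\tau^2R/(2S^{2\ell}))$, we obtain
$$\Big\|\sum_{\mathbf y\in\mathcal T}W(\mathbf y|\mathbf z)\big(P_{\mathbf y,b}^{\otimes\ell}-M_\ell(G_b)\big)\Big\|_1\le\frac\tau2\quad\text{for all }\mathbf z,b.\tag{13}$$
The exceptional probability is at most $1/(8A)$ if $R\ge C_0n$, where $C_0$ depends only on $A,S,\ell$ and $\tau$.

Call a product policy $\pi$ *typical* if $\Pr_\pi(\mathbf y\notin\mathcal T)\le\tau/4$. Average (13) over $\mathbf z\sim\pi_{-n}$. For a typical policy, the rows outside $\mathcal T$ contribute at most a further $\tau/2$. Hence
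$$\big|F(G^{\pi_{-n}}_{1,s_1,b},V)-F(G_b,V)\big|\le\eta\quad\text{for every }b.\tag{14}$$

**Step 4: an equilibrium reveals information about $\theta$.** Suppose that, in these games, every $\varepsilon$-robust CCE puts mass at least $1-\beta$ on typical policies at $(1,s_1)$. Suppose also that
$$\varepsilon+2\eta+2\beta<(1-1/A)\omega.\tag{15}$$

Assume (13), and let agent $n$ deviate to $\theta$ at $(1,s_1)$. At a typical $\pi$, it gains at least $(1-\pi_n(\theta))\omega-2\eta$ by (14). At any other $\pi$, it gains at least $-1\ge(1-\pi_n(\theta))\omega-2$. Writing $\overline\pi=\mathbb E_{\pi\sim\xi_1(s_1)}\pi_n$, every $\varepsilon$-robust CCE therefore satisfies
$$\varepsilon\ge(1-\overline\pi(\theta))\omega-2\eta-2\beta.$$
By (15), this forces $\overline\pi(\theta)>1/A$.

Every output has $\overline\pi(b)\le1/A$ for some $b$. So there is a $\theta\ge1$ with $\mathbb P_0(\overline\pi(\theta)\le1/A)\ge1/A$. Under (11), and provided $R\ge C_0n$, the learner's failure probability under $\mathbb P_\theta$ is at least
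$$\frac1A-\frac1{8A}-\frac1{8A}>\frac1{2A}.$$
It therefore fails with probability greater than $1/(2A)$ on some fixed game. We conclude that
$$N^\star(n,\varepsilon)>\frac R{16An\log A}\qquad\text{whenever }R\ge C_0n.\tag{16}$$

**Step 5: choosing $\mathcal T$, $R$ and the rewards.**

*Trembling agents.* Take $\mathcal T=\mathcal A^{n-1}$ and $R=\|\nu_\gamma\|_k^{-(n-1)}$, and give agents $j<n$ zero reward. Then (10) holds and every policy is typical. So $\beta=0$, and (15) holds for small $\eta$.

If $R\ge C_0n$, apply (16). Otherwise $N^\star\ge1>R/(C_0n)$. Since $R\ge\|\nu_\gamma\|_k^{-n}/A$, this proves part 1.

*General channels.* We may assume that $E_k>0$. Fix $\zeta\in(0,E_k/3)$, and choose a strictly positive $k$-feasible $u$ with
$$E:=\max_z\sum_aW(a|z)\log u(a)\ge E_k-\zeta.$$
Such a vector is obtained by mixing a nearly optimal vector with a small multiple of the feasible vector $\mathbf 1$. Set
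$$R=e^{(n-1)(E-2\zeta)},\qquad\mathcal T=\Big\{\mathbf y:\prod_{j<n}u(y_j)\ge R\Big\}.$$
Feasibility gives (10), because
$$R^k\sum_{\mathbf y\in\mathcal T}W(\mathbf y|\mathbf z)^k\le\prod_{j<n}\|u\circ W(\cdot|z_j)\|_k^k\le1.$$

Let $\phi=\log u$ and $\Lambda=1+\max\phi-\min\phi$. Give agent $j<n$ the first-step reward $(\phi(a_j)-\min\phi)/\Lambda$. Define the deficit
$$\mathrm{def}(\pi)=E-\frac1{n-1}\sum_{j<n}\mathbb E_\pi\phi(a_j)\ \ge0.$$
The equilibrium conditions of these agents give $\mathbb E_{\pi\sim\xi_1(s_1)}\mathrm{def}(\pi)\le\Lambda\varepsilon$. By Markov's inequality, $\mathrm{def}(\pi)\le\zeta$ except on a set of mass at most $\beta=\Lambda\varepsilon/\zeta$.

For a product policy with $\mathrm{def}(\pi)\le\zeta$, Hoeffding's inequality gives
$$\Pr_\pi(\mathbf y\notin\mathcal T)\le e^{-2(n-1)\zeta^2/\Lambda^2}.$$
Such policies are thus typical for large $n$. For small $\eta$ and $\varepsilon$, condition (15) holds, and (16) gives
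$$\liminf_n n^{-1}\log N^\star(n,\varepsilon)\ge E_k-3\zeta.$$
Letting $\varepsilon\downarrow0$ and then $\zeta\downarrow0$ proves part 3.

*Uncontrolled agents.* Use the preceding construction. All rows of $W$ agree, so $\mathrm{def}\equiv0$ and we may take $\beta=0$ for every $\zeta$. This proves part 2. ∎

### D.2 Proof of Lemma 4

We may assume that exactly $N$ samples are drawn. Put $p_z(y)=R\,W(y|z)$ for $y\in\mathcal T$. Then $\|p_z\|_k\le1$, and in particular $p_z\le1$.

Let $\mathcal T_j(t)$ be the set of elements of $\mathcal T$ seen at least $j$ times in the first $t$ samples. For $0\le j\le k-1$, define
$$X_j(t,z)=\sum_{y\in\mathcal T_j(t)}p_z(y)^{k-j},\qquad Z_j=\max_zX_j(N,z).$$
These sums are nondecreasing in $t$, and $Z_0\le1$.

Fix $j\le k-2$ and $z$. Each increment of $X_{j+1}(\cdot,z)$ lies in $[0,1]$. Suppose the learner chooses $z'$ at time $t+1$. Only an element of $\mathcal T_j(t)$ can enter $\mathcal T_{j+1}$, so the conditional mean of the increment is at most
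$$\frac1R\sum_{y\in\mathcal T_j(t)}p_{z'}(y)\,p_z(y)^{k-j-1}\le\frac1R\,X_j(t,z')^{\frac1{k-j}}X_j(t,z)^{\frac{k-j-1}{k-j}}\le\frac{Z_j}R.$$
The first inequality is Hölder's, and the second holds on every sample path.

Since $e^x\le1+2x$ on $[0,1]$, adapted increments $I_t\in[0,1]$ with conditional means $\mu_t$ satisfy $\mathbb E\exp(\sum_tI_t-2\sum_t\mu_t)\le1$. Consequently,
$$\mathbb E\exp\big(X_{j+1}(N,z)-2NZ_j/R\big)\le1.$$
Sum over $z$, apply Jensen's inequality, and use $N\le R/4$. This gives
$$\mathbb EZ_{j+1}\le\log|\mathcal Z|+\tfrac12\mathbb EZ_j.$$
Because $Z_0\le1\le2\log|\mathcal Z|$, induction yields $\mathbb EZ_{k-1}\le2\log|\mathcal Z|$.

Finally, sample $t+1$ falls in $\mathcal T_{k-1}(t)$ with conditional probability $X_{k-1}(t,z')/R\le Z_{k-1}/R$. Taking expectations and summing over $t$ proves the lemma. ∎

## Appendix E. Proofs of Theorems 4 and 5

### E.1 Proof of Theorem 4

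For every $\varepsilon>0$, Lemma 1 and Definition 2 give a finite $k\le d$ with $c_H\omega_k<\varepsilon$. By Theorem 2,
$$\limsup_n n^{-1}\log N^\star(n,\varepsilon)\le E_k\le E_d.$$

If $d=1$, the matching lower bound is trivial. Otherwise, Theorem 3(3) applies to every finite $k$ with $2\le k\le d$. Take $k=d$ if $d$ is finite, and let $k\to\infty$ if it is not. This proves (6).

A fictitious rule has $\omega_1=0$, so Theorem 2 with $k=1$ gives $N^\star=O(n^2)$. Any other rule has $d\ge2$ by Theorem 1(1). If $W$ is noisy, then $E_d\ge E_2>0$, and (6) shows that $N^\star$ is exponential for all small $\varepsilon$. This proves the equivalence.

The last assertion combines Theorem 2 with parts 1 and 2 of Theorem 3, since $c_2=1-1/A$. ∎

### E.2 Proof of Theorem 5

Part 1 follows from Theorem 1(5), Lemma 2(3) and (6). Part 2 follows from $\omega_1=\sigma(1-\sigma)$, Theorem 2 with $k=1$, and Theorem 3(1) with $k=2$. It remains to prove part 3.

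**Step 1: the instances.** Let $\mathcal S=\{0,1\}$. Agent $n$ is reliable and receives reward $s$ at every step. The other agents tremble and receive zero. State 1 is nominally absorbing. The rows at state 0 are the same at all steps, and in instance $\theta$ they are defined as follows.

- If $b\ne\theta$, the row of $(\mathbf y,b)$ moves to state 1 with probability $\sigma$.
- If $b=\theta$, the row is deterministic. Its destination is drawn once, independently for each $\mathbf y$, and is state 1 with probability $\sigma$.

The two row distributions have the same mean. Hence the argument for (12) applies with $k=2$, $\mathcal T=\mathcal A^{n-1}$ and $R=\|\nu_\gamma\|_2^{-(n-1)}$, counting collisions across all steps.

By Hoeffding's inequality, as in (13), the following holds with probability $1-o(1)$. Uniformly in $\mathbf z$, the set of $\mathbf y$ for which $(\mathbf y,\theta)$ leads to state 1 has $W(\cdot|\mathbf z)$-mass $\sigma+o(1)$. We work on this event.

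**Step 2: the robust values.** If the continuation value is at least as large at state 1 as at state 0, the worst case reduces a probability $y$ of reaching state 1 to $(y-\sigma)_+$. The robust values are then those of a chain that stays in state 1 with probability $1-\sigma$ and moves from 0 to 1 with some probability $\alpha_h\le1-\sigma$. Because $\alpha_h\le1-\sigma$, the ordering of the two values is preserved under backward induction.

Put $\alpha=\sigma(1-\sigma)$ and $\overline\pi_h=\mathbb E_{\pi\sim\xi_h(0)}\pi_n$. Following $\xi$ gives $\alpha_h=\alpha\overline\pi_h(\theta)+o(1)$. Always playing $\theta$ gives $\alpha_h=\alpha+o(1)$. The values are polynomials in $(\alpha_h)$, so dropping these errors changes them by $o(1)$, uniformly in $\xi$.

For the chain with $\alpha_h\equiv\alpha$, we have $1-\sigma-\alpha=(1-\sigma)^2$. The difference between its two state values at step $h$ is therefore
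$$\Delta_h=\sum_{j=0}^{H-h}(1-\sigma)^{2j}.$$

Start the chain with $\alpha_h=\alpha\overline\pi_h(\theta)$ at state 0. Its probability $p_h$ of being in state 1 satisfies $p_{h+1}\le\sigma+(1-2\sigma)p_h$, so $p_h\le1/2$. Telescoping the difference between the two chains' values shows that agent $n$'s gap at state 0 is at least
$$\sum_{h=1}^{H-1}(1-p_h)\,\alpha\,(1-\overline\pi_h(\theta))\,\Delta_{h+1}-o(1)\ \ge\ \frac\alpha2\,(1-\overline\pi(\theta))\,\Sigma-o(1).$$
Here $\Sigma=\sum_{h=1}^{H-1}\Delta_{h+1}$ and $\overline\pi=\Sigma^{-1}\sum_{h=1}^{H-1}\Delta_{h+1}\overline\pi_h$.

**Step 3: summing up.** We have
$$\Sigma=\sum_{j=0}^{H-2}(H-1-j)(1-\sigma)^{2j}.$$
Every term with $j\le\min\{(H-2)/2,\,1/(4\sigma)\}$ is at least $H/4$, and there are at least $\min\{H,1/\sigma\}/4$ such terms. Since $\alpha\ge\sigma/2$, any output with $\overline\pi(\theta)\le1/A$ has gap at least
$$\frac\sigma8\cdot\frac H{16}\min\{H,1/\sigma\}-o(1)=\frac{\min\{\sigma H^2,H\}}{128}-o(1),$$
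which exceeds $\varepsilon$ for large $n$.

As in Step 4 of Appendix D.1, some $\theta\ge1$ satisfies $\mathbb P_0(\overline\pi(\theta)\le1/A)\ge1/A$. By (12), a learner obeying (11) fails under $\mathbb P_\theta$ with probability at least $7/(8A)-o(1)$, which exceeds $1/(2A)$ for large $n$. Hence $N^\star(n,\varepsilon)=\Omega(\|\nu_\gamma\|_2^{-n}/n)$. ∎
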